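# A NEARLY OPTIMAL LINEAR RELAXATION FOR NONCONVEX COMPOSITE OPTIMIZATION PROBLEMS ON PLANAR MULTICHANNEL IMAGES WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a nonconvex composite imaging problem can be replaced by a convex one. The images have $n\times n$ pixels and values in $\{0,\dots,K\}^q$, with $q$ fixed. The objective is an arbitrary nonnegative pixelwise data term plus a nondecreasing, doubling penalty $\varphi$ of the differences between adjacent pixels. A relaxation may use any lifting, but its constraints must not depend on the data. The answer is governed by one number $\kappa$, which measures the superlinear growth of $\varphi$. For every $r\ge1$ we construct a linear relaxation of size $(nK)^{O(r)}$ with multiplicative gap $1+O(\kappa/r)$. For $q\ge2$ we prove, with no complexity hypothesis, that every linear relaxation of polynomial size has gap at least $\kappa$ divided by a polylogarithmic factor. Thus the $\ell_0$ penalty and all concave penalties can be convexified within $1+\varepsilon$ in polynomial size. For the convex quadratic penalty with $q=2$ and $K=n$, the best linear relaxations of polynomial size have gap $n^{1-o(1)}$. We also prove a weaker lower bound for semidefinite relaxations.

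*Mathematics subject classification:* 90C26, 90C05, 68Q17, 68U10.

*Key words:* Nonconvex composite optimization, Convex relaxation, Extended formulation, Lower bound, Image processing.

## 1. Introduction

Let $\Omega=\{0,\dots,n-1\}^2$ be a pixel grid with $n\ge2$, whose edges join horizontally or vertically adjacent pixels. Let $\Lambda=\{0,\dots,K\}^q$, $K\ge1$, be the set of values of an image with $q$ channels. We study the problem

$$\min_{x\in\Lambda^\Omega}E_f(x):=f(x)+R(x),\qquad f(x)=\sum_{u\in\Omega}f_u(x_u),\qquad R(x)=\sum_{\text{edges }uv}\varphi(\|x_u-x_v\|).\tag{1.1}$$

Here the functions $f_u:\Lambda\to[0,\infty)$ are arbitrary, and $\varphi$ is nondecreasing and doubling (Assumption 2.1). This is the composite model $f(x)+h(Ax)$ with $A$ the discrete gradient. Both terms may be nonconvex. Two examples follow.

**Example 1.1 (Image Denoising, [13, 25]).** Given $b\in[0,1]^\Omega$ and $\lambda>0$, consider

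$$\min\Big\{\tfrac12\|x-b\|^2+\lambda\|\nabla x\|_0:\ x\in\mathbb R^\Omega,\ \|\nabla x\|_\infty\le1\Big\}.\tag{1.2}$$

After quantization, this is (1.1) with $q=1$ and $\varphi(t)=\lambda$ for $t>0$.

**Example 1.2 (Image Registration).** Let $x_u$ be a planar displacement, so that $q=2$, and let $f_u$ be a nonconvex matching cost. The choice $\varphi(t)=t^2$ gives the regularizer of Horn and Schunck [14]. The choice $\varphi(t)=t$ gives a total variation.

Guo *et al.* [13] and Long *et al.* [25] proposed to treat nonconvex composite problems by primal-dual iterations that use $h$ only through its convex conjugate $h^*$. Such iterations cannot distinguish $h$ from $h^{**}$. On (1.2), their critical points can miss the minimum by a factor of order $n^{2/3}$ (Proposition 4.1). A better convexification may exist in a space of higher dimension. This raises the question of how much must be lost by *any* convexification of moderate size.

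When $q=1$ and $\varphi$ is convex, nothing is lost: Ishikawa [16] gave an exact reformulation of polynomial size, and Pock *et al.* [28] gave its continuous counterpart. When $\varphi$ is the $\ell_0$ penalty, the standard guarantee is a factor $2$ [3, 19]; see also [4, 8]. For $q=1$, factors $2+\sqrt2$ and $O(\sqrt M)$ are known for $\min\{t,M\}$ and $\min\{t^2,M\}$, respectively [7, 22]. These discrete results hold on arbitrary graphs.

When $q\ge2$, liftings have been developed in [9], and liftings of the conjugate are studied in [2]. Korda and Rios-Zertuche [20] showed that the occupation measure relaxation can be inexact for vector-valued problems. Exact elastic matching is NP-complete [18]. Planar energies with arbitrary edge-dependent interactions are hard to approximate [24].

However, we know of no published result that determines the best gap for a prescribed penalty over all linear relaxations of polynomial size. We do so for $q\ge2$, up to logarithmic factors, in terms of

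$$\kappa:=\max\Big\{\frac{\varphi(wt)}{w\,\varphi(t)}:\ w,t\in\{1,2,\dots\},\ w\le n,\ wt\le K\Big\}\ge1.\tag{1.3}$$

Relaxations are understood as in Definition 2.1, so only their objective depends on $f$. With constants $C$ depending only on $q$ and the doubling constant, our contributions are the following.

(a) For every $q\ge1$ and $r\ge1$, we construct a linear relaxation of size $(nK)^{Cr}$ and gap at most $1+C\kappa/r$, together with a rounding procedure (Theorem 3.1). Concave penalties have $\kappa=1$. They therefore admit gap $1+\varepsilon$ with size $(nK)^{O(1/\varepsilon)}$.

(b) For $q\ge2$ and every admissible penalty, each linear relaxation of size $s$ has gap at least
$$\frac{\kappa}{\big(C\log(\kappa(s+2))\big)^{C}}$$
(Theorem 3.2). Hence (a) is optimal among linear relaxations of polynomial size, up to a polylogarithmic factor. For large $\kappa$, semidefinite relaxations of size polynomial in $\kappa$ have gap at least a fixed positive power of $\kappa$ (Theorem 3.3). Both bounds are unconditional.

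For multichannel images, then, the obstruction to convexification is superlinear growth of the penalty, whether or not the penalty is convex.

Section 2 gives the definitions and the results that we quote. Section 3 presents the relaxation and proves the upper and lower bounds. Section 4 applies them to the two examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm on $\mathbb R^q$, and $[m]=\{1,\dots,m\}$. Logarithms have base $2$. The minimum in (1.1) is denoted by $E_f^*$. Expectations over finite sets are uniform unless stated otherwise. For a Boolean vector $\zeta$, put $\chi_S(\zeta)=(-1)^{\sum_{i\in S}\zeta_i}$.

The following definition is the standard one in the theory of extended formulations [6, 23].

**Definition 2.1.** *Fix $n,K,q,\varphi$. A relaxation of (1.1) consists of a convex set $P$, a point $z^x\in P$ for each image $x$, and an affine function $\Phi_f$ for each data term $f$, such that*
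$$\Phi_f(z^x)=E_f(x)\quad\text{for all }f,x.$$
*It is linear of size $s$ if $P$ is defined by $s$ linear inequalities and any number of linear equations. It is semidefinite of size $s$ if $P$ is an affine section of the cone of positive semidefinite $s\times s$ matrices. It has gap at most $G\ge1$ if $E_f^*\le G\inf_P\Phi_f$ for all $f$.*

The set $P$ and the points $z^x$ are independent of $f$. No restriction is placed on the map $f\mapsto\Phi_f$.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its *semidefinite rank* is the least $s$ for which its entries can be written as $\operatorname{tr}(U_iV_j)$ with positive semidefinite $s\times s$ matrices. The next lemma is the factorization argument of Yannakakis [32]; see also [23].

**Lemma 2.1.** *Suppose that a linear (respectively, semidefinite) relaxation has size $s$ and gap at most $G$. For any finite family of data terms with $E_f^*\ge\gamma$, the matrix $(E_f(x)-\gamma/G)_{f,x}$ has nonnegative (respectively, semidefinite) rank at most $s+1$.*

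*Proof.* The function $\Phi_f-\gamma/G$ is nonnegative on $P$. In the linear case, Farkas' lemma expresses it on $P$ as a nonnegative combination of $1$ and the $s$ slacks. In the semidefinite case, restrict the cone to its smallest face containing $P$, so that Slater's condition holds. Conic duality then expresses the function on $P$ as $\operatorname{tr}(U_fZ)+\lambda_f$, with $U_f\succeq0$ and $\lambda_f\ge0$. In both cases, evaluate at $z^x$. □

We use three known results on Boolean functions.

**Lemma 2.2 (Grigoriev [12], Schoenebeck [30]).** *There is $c_0\in(0,1/4)$ such that the following holds for all large $k$, with $d=\lfloor c_0k\rfloor$. There exist an unsatisfiable system of parity equations on distinct triples of $k$ Boolean variables and a function $\mu:\{0,1\}^k\to\mathbb R$ such that*
$$\mathbb E\mu=1,\qquad\mathbb E[\mu v]=0,\qquad\mathbb E[\mu p^2]\ge0\ \text{ whenever }\deg p\le2d.$$
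*Here $v(\zeta)$ is the number of equations violated by $\zeta$.*

**Remark 2.1.** We have $1\le v\le k^3$. We discard the Fourier coefficients of $\mu$ of degree above $4d$, which preserves the stated properties. The other coefficients have modulus at most $1$, by the Cauchy–Schwarz inequality for the form $\mathbb E[\mu pp']$. Thus $|\mu|\le2^k$. Also, $\mathbb E[\mu g]\ge0$ for every $g\ge0$ that depends on at most $2d$ coordinates, since $\deg\sqrt g\le2d$.

**Lemma 2.3 (Hypercontractivity, [27, Theorem 9.21]).** *If $p$ is a polynomial of degree at most $j$ on a Boolean cube and $k\ge2$, then $(\mathbb E|p|^k)^{1/k}\le(k-1)^{j/2}(\mathbb Ep^2)^{1/2}$.*

**Lemma 2.4 ([23, Theorem 3.8]).** *Fix $k,d,\mu$ as above. There is $c>0$, depending only on these data, with the following property. Let $g:\{0,1\}^k\to[0,1]$ satisfy $\mathbb E[\mu g]<-\eta$, where $0<\eta\le1$, and let $\nu\ge2k$. Then the matrix $(g(y_S))_{S,y}$, indexed by the $k$-subsets $S\subseteq[\nu]$ and $y\in\{0,1\}^\nu$, has semidefinite rank at least*
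$$c\,(\eta\nu/\log\nu)^{d}\,\eta^{3/2}\sqrt{\mathbb Eg}.$$

The following assumption is in force throughout the paper.

**Assumption 2.1.** The function $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing, $\varphi(0)=0<\varphi(1)$, and $\varphi(2t)\le D\varphi(t)$ for all $t\ge0$.

The letter $C$ denotes constants that depend only on $q$ and $D$.

**Remark 2.2.** Put $\theta=\log D$. Assumption 2.1 gives
$$\varphi(a+b)\le D(\varphi(a)+\varphi(b)),\qquad\varphi(\lambda a)\le(2\lambda)^\theta\varphi(a)\quad(\lambda\ge1).\tag{2.1}$$
In particular, $\varphi(|z|)\le\varphi(\|z\|)\le C\varphi(|z|)$ and $\kappa\le(2n)^\theta$. Moreover, for every integer $t\ge1$,
$$\varphi(a)\le D\kappa\,\frac at\,\varphi(t)+\varphi(t)\qquad\text{if }0\le a\le\min\{K,nt\}.\tag{2.2}$$
This is clear for $a<t$. Otherwise, apply (1.3) with $w=\lfloor a/t\rfloor$ and use $a\le2wt$.

**Remark 2.3.** If $\varphi(t)/t$ is nonincreasing, then $\kappa=1$ and we may take $D=2$. This covers the $\ell_0$, $\ell_p$ ($p\le1$), capped $\ell_1$, SCAD and minimax concave penalties. For $\varphi(t)=t^p$ with $p>1$, we have $\kappa=\min\{n,K\}^{p-1}$. For $\varphi(t)=\min\{t^2,M\}$ with $M\ge1$, $\kappa$ is of order $\min\{n,K,\sqrt M\}$.

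## 3. A Multiscale Linear Relaxation

In this section we construct the relaxation, bound its gap, and compare it with all other relaxations. The construction dissects the grid and records an approximation of the image along each cut.

We first specify the admissible approximations. Let $m\le n$ and $\delta$ be positive integers. Divide $[m]$ from the left into blocks $B_1,\dots,B_k$ of $\delta$ indices, the last possibly shorter. Let $\mathcal H=\{0,1,2,4,8,\dots\}$. Choose $p_0\in\Lambda$, put $\eta_0=0$, and for $i\in[k]$ choose $\eta_i\in\mathcal H$ and $p_i\in\mathbb Z^q$ with
$$\eta_{i-1}/2\le\eta_i\le2nK,\qquad|p_i-p_{i-1}|\le4\eta_i,\qquad p_i\in\eta_i\mathbb Z^q\ \text{ if }\eta_i>0.\tag{3.1}$$
The associated *word* in $\Lambda^m$ equals, on $B_i$, the point of $\Lambda$ nearest to $p_i$. The code $\mathcal C(m,\delta)$ consists of the sequences of total length $m$ formed by a word followed by the reversal of a second, possibly empty, word.

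The position of $\eta_i$ in $\mathcal H$, plus $i$, is nondecreasing in $i$. Hence there are at most $4^{k+1}nK$ sequences $(\eta_i)$. Given $\eta_i$ and $p_{i-1}$, there are at most $9^q$ choices of $p_i$. Therefore
$$\#\mathcal C(m,\delta)\le(nK)^C\,C^{\lceil m/\delta\rceil}.\tag{3.2}$$

Next we dissect the grid. Let $L=\lceil\log n\rceil$, let $r$ be a power of two, and fix a shift $\tau\in\{0,\dots,2^L-1\}$. For a power of two $\ell\le2^{L+1}$, a *square of side $\ell$* is a set
$$\ell j-(\tau,\tau)+\{0,\dots,\ell-1\}^2,\qquad j\in\mathbb Z^2,$$
that meets $\Omega$. These squares form a tree whose root has side $2^{L+1}$ and contains $\Omega$. We stop the tree at side $\min\{r,2^{L+1}\}$. An edge is *cut* if its endpoints lie in different leaves.

An *interface of level $\ell$* is the set of edges between two adjacent squares of side $\ell$ with the same parent. The interfaces partition the cut edges. Divide each interface $I$ of level $\ell$ into at most $r$ runs of at most $\ell/r$ consecutive edges, and put
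$$\delta_\ell=\lceil\ell/(rL)\rceil.$$
The interface carries a variable $c_I=(c_e)_{e\in I}$, whose restriction to a run of length $m$ ranges over $\mathcal C(m,\delta_\ell)$. Since $\lceil m/\delta_\ell\rceil\le L$, this variable has at most $(nK)^{Cr}$ values by (3.2). Define
$$\widetilde R_\tau(x,c)=\sum_{uv\text{ not cut}}\varphi(\|x_u-x_v\|)+D\sum_{e=uv\text{ cut}}\big(\varphi(\|x_u-c_e\|)+\varphi(\|x_v-c_e\|)\big).\tag{3.3}$$
By (2.1), $\widetilde R_\tau(x,c)\ge R(x)$.

We group the variables $x_u,c_I$ into *bags* arranged in a tree. The bag of a square contains the interfaces between its children and the interfaces with an edge leaving the square. There are at most four of each kind. Below each leaf we attach a path of bags. Each consists of the bag of the leaf and a window of $r+1$ consecutive pixels of the leaf, in row-by-row order. The window advances one pixel at a time, and contains all pixels of the leaf if there are fewer than $r+1$.

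Every term of $f+\widetilde R_\tau$ involves the variables of a single bag, if the two terms of a cut edge are counted separately. We assign each term to one such bag. The bags containing a given variable form a connected subtree. For a pixel this is clear. An interface belongs to the bag of the common parent and to the bags of exactly those descendants that contain an endpoint of one of its edges, together with their attached paths.

Introduce a variable $z(\tau,B,\omega)\ge0$ for every shift $\tau$, bag $B$ and assignment $\omega$ of the variables of $B$. Add one variable $z_0\ge0$. Let $P$ be defined by the following linear equations:

- for each $\tau$, adjacent bags have the same total mass and the same marginal on their common variables;
- the masses of the root bags, summed over $\tau$, equal $1$.

Let $G=1+C_1\kappa/r$, with $C_1$ from Lemma 3.2 below. Let $f_B$ and $\widetilde R_B$ be the sums of the terms assigned to $B$, and put
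$$\Phi_f(z)=z_0+\sum_{\tau,B,\omega}z(\tau,B,\omega)\big(f_B(\omega)+G^{-1}\widetilde R_B(\omega)\big).\tag{3.4}$$

> **Algorithm 3.1: Multiscale Relaxation and Rounding.**
>
> **Initialization:** Choose a power of two $r$ and form $P$.
>
> **Step 1.** Compute a minimizer $z$ of $\Phi_f$ over $P$.
>
> **Step 2.** Sample a shift and an assignment of its root bag according to $z$. Descend the tree, sampling each bag according to $z$, conditionally on the variables it shares with its parent. Return the resulting image $\hat x$.

**Remark 3.1.** Step 1 is a convex composite problem. It can be solved by linear programming, or by the primal-dual method of [5], which uses only convex proximal mappings.

**Remark 3.2.** The shifted dissection and the charging of its cuts follow ideas of Arora [1]; see also Mitchell [26]. The polyhedron $P$ is a junction tree formulation [31], and (3.1) is a form of adaptive delta modulation [17].

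We now prove four lemmas. For $u\in\Lambda^m$ and integers $a\ge1$, put
$$t_j=|u_{j+1}-u_j|,\qquad J_a(u)=\{j:t_j\ge a\},\qquad\Delta_a=\varphi(a)-\varphi(a-1)\ge0,$$
$$e(u)=\sum_j\varphi(t_j)=\sum_a\Delta_a\,\#J_a(u).$$
The empty set has diameter zero.

**Lemma 3.1.** *For every $u\in\Lambda^m$ with $m\le n$, there is $c\in\mathcal C(m,\delta)$ such that*
$$\sum_j\varphi(|u_j-c_j|)\le C\kappa\delta\,e(u)+C\sum_a\Delta_a\operatorname{diam}J_a(u).\tag{3.5}$$

*Proof.* The case $m=1$ is trivial. Otherwise choose $j^*$ maximizing $t_j$. We approximate $u_1,\dots,u_{j^*}$ by a word. The sequence $u_m,\dots,u_{j^*+1}$ is treated symmetrically.

Let $B_1,B_2,\dots$ be the blocks of $[j^*]$. Attach to $B_i$ the increments $t_{j-1}$ with $j\in B_i$, $j>1$. Let $d_i$ be their sum and $e_i$ the sum of their penalties. Let $M_i$ be the largest increment attached to $B_1,\dots,B_i$, or zero if there is none.

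Put $p_0=u_1$. Let $\eta_i$ be the least element of $\mathcal H$ with $\eta_i\ge\max\{d_i,\eta_{i-1}/2\}$. Obtain $p_i$ by rounding the last value of $u$ in $B_i$ down to $\eta_i\mathbb Z^q$, with no rounding if $\eta_i=0$. Then $\eta_i\le2nK$ and
$$|p_i-p_{i-1}|\le\eta_i+d_i+\eta_{i-1}\le4\eta_i,$$
so (3.1) holds. The associated word satisfies $|u_j-c_j|\le\min\{K,2\eta_i\}$ on $B_i$. We claim that
$$\varphi(|u_j-c_j|)\le D^4\kappa\sum_{l\le i}2^{l-i}e_l+D^3\varphi(M_i),\qquad j\in B_i.\tag{3.6}$$

If $\eta_i=0$, the error vanishes. If $\eta_i=1$, then $M_i\ge1$ and $\varphi(2)\le D\varphi(M_i)$. Suppose that $\eta_i\ge2$. By minimality, either $\eta_i<2d_i$ or $\eta_i=\eta_{i-1}/2$. Going backwards, we find $l\le i$ with $\eta_i\le2^{1+l-i}d_l$.

The increments attached to $B_l$ that are at least $d_l/(2n)$ have sum at least $d_l/2$. Let $t$ minimize $\varphi(t)/t$ among them. Then
$$\varphi(t)/t\le2e_l/d_l,\qquad d_l/(2n)\le t\le M_i.$$
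The number $a=|u_j-c_j|/8$ satisfies $a\le K$ and $a\le2^{l-i}d_l/2\le nt$. Hence (2.2) and $\varphi(8a)\le D^3\varphi(a)$ give (3.6).

Summing (3.6) over $j\le j^*$ gives the bound
$$2D^4\kappa\delta\,e(u)+D^3\delta\sum_a\Delta_a\,\#\{i:M_i\ge a\}.$$
If $M_i\ge a$, then $j^*\in J_a(u)$ and $B_i$ meets the interval $(\min J_a(u),j^*]$. At most $\operatorname{diam}J_a(u)/\delta+2$ blocks do so. Only $a\le t_{j^*}$ contribute, and $\sum_{a\le t_{j^*}}\Delta_a\le e(u)$. This proves (3.5). □

**Lemma 3.2.** *There is $C_1=C_1(q,D)$ such that, for every image $x$, some shift $\tau$ and interface values $c$ satisfy*
$$\widetilde R_\tau(x,c)\le(1+C_1\kappa/r)R(x).$$

*Proof.* Choose $\tau$ uniformly. On each run of horizontal edges, choose $c$ by applying Lemma 3.1 to the values of $x$ at the left endpoints. For vertical edges use the lower endpoints.

Let $u$ be the restriction of $x$ to column $i$, and let $\rho$ be the total penalty of the edges between columns $i$ and $i+1$. Let $\ell$ be the largest power of two dividing $i+1+\tau$. These edges are cut exactly when $\ell\ge r$, and then their interfaces have level $\ell$. We have $\ell\le2^L$, and a given value $\ell$ occurs with probability at most $1/\ell$.

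Let $\mathcal G_a$ be the list of differences between consecutive elements of $J_a(u)$. For a run, the diameter in (3.5) is a sum of such differences, each at most $\ell/r$. Different runs use different members of the list. By (2.1) and Lemma 3.1, at level $\ell$ these edges contribute to (3.3) at most
$$C\Big(\rho+\kappa\delta_\ell\,e(u)+\sum_a\Delta_a\sum_{g\in\mathcal G_a,\ g\le\ell/r}g\Big).$$
Multiply by $1/\ell$ and sum over the powers of two with $r\le\ell\le2^L$. We have
$$\sum_\ell\frac1\ell\le\frac2r,\qquad\sum_\ell\frac{\delta_\ell}\ell\le\frac{L+1}{rL}+\frac2r\le\frac4r,\qquad\sum_{\ell\ge rg}\frac g\ell\le\frac2r.$$
Since $\sum_a\Delta_a\,\#\mathcal G_a\le e(u)$, the expected contribution to the second sum in (3.3) is at most $C\kappa(\rho+e(u))/r$.

Summing over all columns and rows bounds the expectation of that sum by $C_1\kappa R(x)/r$. The first sum is at most $R(x)$. Some shift therefore has the required property. □

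The next lemma is the source of the lower bounds. It embeds Boolean constraints in (1.1), using stripes that are cheap to draw but expensive to break. Two channels allow the stripes to cross.

**Lemma 3.3.** *Let $q\ge2$. There is $C_0=C_0(D)\ge1$ with the following property. Let $m\ge3$ satisfy $m^{C_0}\le\kappa$, and let $(T_\beta)$ be a list of at most $m$ triples in $[m]$. Then there are $\gamma>0$ and images $x^y$, $y\in\{0,1\}^m$, with*
$$R(x^y)\le\gamma\,m^{C_0}/\kappa,\tag{3.7}$$
*such that every choice of one Boolean constraint on each $T_\beta$ has a data term $f$ satisfying:*

(i) *$f(x^y)$ is $\gamma$ times the number of constraints violated by $y$, for every $y$;*

(ii) *$E_f^*\ge\gamma$ if the constraints are unsatisfiable.*

*Proof.* Let $(w_0,t)$ attain the maximum in (1.3). If $w_0<7m$, then $\kappa\le(14m)^\theta$ by (2.1), which is excluded when $C_0>4\theta$. Hence $w=\lfloor w_0/(7m)\rfloor\ge1$ and $w_0\le14mw$. Put
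$$a=wt,\qquad\gamma=w\varphi(a).$$
Then $3wm\le n$ and $7a\le K$. By (2.1), $\kappa\le(28m)^\theta\varphi(a)/(w\varphi(t))$, that is,
$$w^2\varphi(t)\le(28m)^\theta\gamma/\kappa.\tag{3.8}$$

Let $J=\{0,\dots,3wm-1\}$. For $0\le j<w$, define the lines
$$V_\alpha^j=\{3w(\alpha-1)+j\}\times J,\qquad H_\beta^j=J\times\{3w(\beta-1)+j\}.$$
Let $V_\alpha$ and $H_\beta$ be their unions over $j$. For a set $S$ of pixels put
$$\psi_S(u)=t\max\{0,w-\operatorname{dist}_\infty(u,S)\}.$$
Let $y[T_\beta]\in\{0,\dots,7\}$ have binary digits $(y_\alpha)_{\alpha\in T_\beta}$, and define
$$x^y=\Big(\sum_\alpha y_\alpha\psi_{V_\alpha},\ \sum_\beta y[T_\beta]\psi_{H_\beta},\ 0,\dots,0\Big).$$

Within each channel, the summands have disjoint, nonadjacent supports. Thus $x^y\in\Lambda^\Omega$, and adjacent values are at distance at most $8t$. The image is supported in $[0,4wm)^2$, so it changes across at most $32w^2m^2$ edges. Hence
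$$R(x^y)\le32D^3m^2w^2\varphi(t).$$
By (3.8), this gives (3.7) for a suitable $C_0$.

For each $j$ we introduce the following tests. Each concerns the value at a single pixel.

1. At every pixel of $V_\alpha^j$, the first channel belongs to $\{0,a\}$.
2. At every pixel of $H_\beta^j$, the second channel belongs to $\{0,a,\dots,7a\}$.
3. At $V_\alpha^j\cap H_\beta^j$, for $\alpha\in T_\beta$, the first two channels are $(a\xi,a\xi')$, where $\xi'\in\{0,\dots,7\}$ and $\xi$ is its digit corresponding to $\alpha$.
4. At the first pixel of $H_\beta^j$, the second channel is $a\xi'$, where $\xi'\in\{0,\dots,7\}$ satisfies the constraint on $T_\beta$.

Let $f$ charge $\varphi(a)$ for each failed test. The image $x^y$ passes all tests of the first three kinds. It fails exactly $w$ tests of the fourth kind for each violated constraint. This proves (i).

For (ii), fix any image and any $j$. Suppose that all tests with index $j$ are passed. If the first channel were constant on each $V_\alpha^j$ and the second on each $H_\beta^j$, these constants would define a satisfying assignment. So one of these lines has an edge across which its channel changes. The change is at least $a$, and the edge costs at least $\varphi(a)$.

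Thus every $j$ accounts for a cost of at least $\varphi(a)$, through a test or an edge. Different indices use different tests and different edges. The total is at least $w\varphi(a)=\gamma$. □

The last lemma follows the method of decomposing rectangles in [10, 21], with the density-restoring partition of Göös, Pitassi and Watson [11]. We need an exponentially small error, because the gap under study may be far larger than the number of embedded variables. Small errors of this kind are the subject of [15].

Let $k,d,\mu,v$ be as in Lemma 2.2 and Remark 2.1, and put $N=k^{10}$. For $\pi\in[N]^k$ and $y\in\{0,1\}^{k\times N}$, write $y_\pi=(y_{i,\pi_i})_{i\in[k]}$.

**Lemma 3.4.** *For all sufficiently large $k$ and all functions $a(\pi),b(y)$ with values in $[0,1]$,*
$$\mathbb E_{\pi,y}\big[a(\pi)b(y)\mu(y_\pi)\big]\ge-3\cdot2^{-k}.$$

*Proof.* By linearity in each function, we may assume that $a$ and $b$ are the indicators of sets $\Pi$ and $Y$. The density of a set is its uniform probability.

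We remove parts from $\Pi$ as long as the remaining set $\Pi'$ has density at least $4^{-k}$. Choose an inclusion-maximal $I\subseteq[k]$ for which some $\alpha$ satisfies
$$\Pr_{\pi\in\Pi'}[\pi_I=\alpha]\ge N^{-\#I/2}.$$
The empty set qualifies, so $I$ exists. Remove $\Pi''=\{\pi\in\Pi':\pi_I=\alpha\}$. By maximality,
$$\Pr_{\pi\in\Pi''}[\pi_S=\alpha']\le N^{-\#S/2}\qquad\text{for all }S\subseteq[k]\setminus I\text{ and all }\alpha'.\tag{3.9}$$
The density of $\Pi''$ lies between $4^{-k}N^{-\#I/2}$ and $N^{-\#I}$. Hence $\#I\le4k/\log N\le d$ for large $k$. Since $|\mu|\le2^k$, the final remainder of $\Pi$ contributes at least $-2^{-k}$ to the expectation.

For each part $\Pi''$, divide $Y$ into at most $2^k$ classes according to $(y_{i,\alpha_i})_{i\in I}$. Over all parts, the classes of density below $8^{-k}$ contribute at least $-2^k8^{-k}2^k=-2^{-k}$.

Let $Y'$ be any other class, and draw $(\pi,y)$ uniformly from $\Pi''\times Y'$. It remains to show that the mean of $\mu(y_\pi)$ is at least $-2^{-k}$. The coordinates of $y_\pi$ in $I$ have a fixed value $\xi$. For $S\subseteq[k]\setminus I$, let $\beta_S$ be the mean of $\chi_S(y_\pi)$. Then
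$$\beta_S=\mathbb E_{y\in Y'}\,p(y),\qquad p(y)=\mathbb E_{\pi\in\Pi''}\,\chi_S(y_\pi).$$
The polynomial $p$ has degree $\#S$. Its nonzero Fourier coefficients are the probabilities in (3.9), so $\mathbb Ep^2\le N^{-\#S/2}$. Hölder's inequality, the density of $Y'$ and Lemma 2.3 give
$$|\beta_S|\le8(\mathbb E|p|^k)^{1/k}\le8k^{\#S/2}N^{-\#S/4}=8k^{-2\#S}.$$
There are at most $k^j$ sets of size $j$. For large $k$, it follows that
$$\sum_{S\ne\emptyset}|\beta_S|\le1,\qquad\sum_{\#S>d}|\beta_S|\le k^{-d}\le4^{-k}.\tag{3.10}$$

By Fourier inversion, the mean of $\mu(y_\pi)$ equals $\sum_S\beta_S\lambda_S$, where
$$\lambda_S=2^{\#I}\,\mathbb E_\zeta\big[\mu(\zeta)\mathbf 1_{\{\zeta_I=\xi\}}\chi_S(\zeta)\big].$$
Always $|\lambda_S|\le2^k$. If $\#S\le d$, the functions $\mathbf 1_{\{\zeta_I=\xi\}}(1\pm\chi_S)$ are nonnegative and depend on at most $2d$ coordinates. Remark 2.1 then gives $|\lambda_S|\le\lambda_\emptyset$.

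Since $\beta_\emptyset=1$, (3.10) shows that the terms with $\#S\le d$ have a nonnegative sum. The other terms sum to at least $-2^k4^{-k}=-2^{-k}$. □

We can now prove the main results.

**Theorem 3.1.** *Let Assumption 2.1 hold. For every $q\ge1$ and $r\ge1$, problem (1.1) has a linear relaxation of size at most $(nK)^{Cr}$ and gap at most $1+C_1\kappa/r$. Algorithm 3.1, with $r$ rounded up to a power of two, returns an image satisfying*
$$\mathbb E\,E_f(\hat x)\le(1+C_1\kappa/r)E_f^*,$$
*where the expectation is over Step 2.*

*Proof.* We may assume that $r$ is a power of two. There are $n^{O(1)}$ shifts and bags. Each bag contains at most eight interfaces and $r+1$ pixels, so it has at most $(nK)^{Cr}$ assignments. This gives the size bound.

For an image $x$, take $\tau,c$ from Lemma 3.2. Let $z^x$ give mass one, in each bag of the shift $\tau$, to the restriction of $(x,c)$. Set
$$z_0^x=R(x)-G^{-1}\widetilde R_\tau(x,c)\ge0.$$
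Then $z^x\in P$ is independent of $f$, and $\Phi_f(z^x)=E_f(x)$ by (3.4).

Conversely, apply Step 2 to any $z\in P$. The bags containing each variable are connected, so the procedure produces a consistent assignment $(\tau,\hat x,c)$. By induction down the tree, the probability of choosing $\tau$ and assigning $\omega$ to $B$ is $z(\tau,B,\omega)$. Since $f\ge0$ and $\widetilde R_\tau\ge R$,
$$E_f^*\le\mathbb E\,E_f(\hat x)\le\mathbb E\big[f(\hat x)+\widetilde R_\tau(\hat x,c)\big]\le G\,\Phi_f(z).$$
This proves the gap bound. The last assertion follows from $\min_P\Phi_f\le E_f^*$. □

The next theorem shows that the dependence on $\kappa$ cannot be avoided. Its last step is the hyperplane separation bound used in [29].

**Theorem 3.2.** *Let Assumption 2.1 hold and let $q\ge2$. If a linear relaxation of (1.1) has size $s$ and gap at most $G$, then*
$$G\ge\frac{\kappa}{\big(C\log(\kappa(s+2))\big)^C}.\tag{3.11}$$
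*Consequently, for each sufficiently large fixed $B$, the best gap among linear relaxations of size at most $(nK)^B$ lies between $\kappa/(CB\log(nK))^C$ and $C\kappa$.*

*Proof.* If $\kappa/G$ is bounded by a constant, (3.11) holds after enlarging $C$. We may therefore assume that
$$k=\big\lfloor(\kappa/(2G))^{1/(33C_0)}\big\rfloor$$
is large enough for Lemmas 2.2 and 3.4, and that $6k^3\le2^{k/2}$.

Put $N=k^{10}$ and $m=k^{33}$. Consider the Boolean variables $y_{i,j}$ with $i\in[k]$ and $j\in[N]$. For each equation of Lemma 2.2, on indices $i_1,i_2,i_3$, list all $N^3$ triples $\{(i_1,j_1),(i_2,j_2),(i_3,j_3)\}$. There are at most $m$ variables and $m$ triples, and $m^{C_0}\le\kappa/(2G)$. Apply Lemma 3.3, setting unused variables to zero. Then
$$R(x^y)\le\gamma/(2G).$$

For $\pi\in[N]^k$, impose the parity system on the variables $y_{i,\pi_i}$, and impose the always true constraint on every other triple. These constraints are unsatisfiable. Their data term $f_\pi$ satisfies
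$$E_{f_\pi}^*\ge\gamma,\qquad f_\pi(x^y)=\gamma v(y_\pi).$$
It follows that
$$v(y_\pi)-\frac1{2G}=\frac1\gamma\Big(E_{f_\pi}(x^y)-\frac\gamma G\Big)+\Big(\frac1{2G}-\frac{R(x^y)}\gamma\Big).\tag{3.12}$$

The last term is nonnegative and independent of $\pi$. By Lemma 2.1, the left side is a sum of at most $s+2$ nonnegative rank-one matrices. Their entries are at most $k^3$, so each has the form $k^3a(\pi)b(y)$ with $0\le a,b\le1$.

Multiply by $\mu(y_\pi)$ and average over $\pi,y$. The vector $y_\pi$ is uniform, so Lemmas 2.2 and 3.4 give
$$-\frac1{2G}\ge-3(s+2)k^32^{-k}.$$
Thus $2^{k/2}\le G(s+2)\le\kappa(s+2)$. By the definition of $k$,
$$\frac\kappa{2G}<(k+1)^{33C_0}\le\big(3\log(\kappa(s+2))\big)^{33C_0},$$
which proves (3.11). The final assertion follows from $\kappa\le(2n)^\theta$ and Theorem 3.1 with $r=1$. □

For semidefinite relaxations we obtain a power of $\kappa$.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $q\ge2$. For every $B>0$ there is $\kappa_0=\kappa_0(B,D)$ such that, if $\kappa\ge\kappa_0$, every semidefinite relaxation of (1.1) of size at most $\kappa^B$ has gap at least $\kappa^{1/(13C_0)}$.*

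*Proof.* Fix $k$ in Lemma 2.2 so large that $d/3-1>6C_0B$. Put $\nu=\lfloor\kappa^{1/(6C_0)}\rfloor$. Suppose that a relaxation of size $s\le\kappa^B$ has gap at most $G=\sqrt\nu$.

Apply Lemma 3.3 with $m=\nu^3$ to all triples of $[\nu]$. For large $\kappa$, we have $m^{C_0}\le\sqrt\kappa\le\kappa/(2G)$. For each $k$-subset $S\subseteq[\nu]$, impose the parity system on $y_S$ and the always true constraint on all other triples. As in (3.12), the matrix $(g(y_S))_{S,y}$ has semidefinite rank at most $s+2$, where
$$g=k^{-3}\big(v-1/(2G)\big).$$
Here $1/(2k^3)\le g\le1$ and $\mathbb E[\mu g]=-1/(2Gk^3)$. Lemma 2.4 with $\eta=1/(3Gk^3)$ gives, for some $c_k>0$ and all large $\nu$,
$$s+2\ge c_k(\sqrt\nu/\log\nu)^d\,\nu^{-3/4}\ge\nu^{d/3-1}>\kappa^B+2.$$
This is a contradiction. Finally, $\sqrt\nu\ge\kappa^{1/(13C_0)}$ for large $\kappa$. □

**Remark 3.3.** The hypothesis $q\ge2$ is necessary in Theorems 3.2 and 3.3, since convex penalties have exact relaxations of polynomial size when $q=1$ [16]. We do not determine the best gap for $q=1$ when $\varphi$ is nonconvex and $\kappa$ is large. Nor do we determine the sharp power of $\kappa$ for semidefinite relaxations.

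## 4. Applications

We return to the examples of Section 1. The results concern asymptotic size. The exponents in Theorem 3.1 are large, and we make no claim of practical efficiency.

### 4.1. An $\ell_0$ image denoising problem

In [13, 25], problem (1.2) is treated through the Lagrangian
$$\mathcal L(x,y)=\tfrac12\|x-b\|^2+\langle y,\nabla x\rangle-h^*(y),$$
where $h$ is $\lambda\|\cdot\|_0$ plus the indicator of the unit box. We first measure the loss in this convexification.

**Proposition 4.1.** *Fix $\lambda>0$ and let $b_{(i,j)}=i/n$. For every critical point $(x,y)$ of $\mathcal L$, the objective of (1.2) at $x$ is at least $c_\lambda n^{2/3}$ times its minimum, provided that $n$ is large. Here $c_\lambda>0$ depends only on $\lambda$.*

*Proof.* We have $h^*(y)=\sum_e\max\{|y_e|-\lambda,0\}$. Hence $h^{**}$ is $\lambda\|\cdot\|_1$ plus the indicator of the box. So $x$ is the unique minimizer of $\frac12\|x-b\|^2+h^{**}(\nabla x)$.

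Choose $a>0$ with $\sum_{i=0}^{n-1}\max\{a-i/n,0\}=\lambda$, so that $a=O(n^{-1/2})$. The minimizer is $b$ clipped to $[a,(n-1)/n-a]$. To verify this, use zero multipliers on vertical edges, and put $y_i=\sum_{l\le i}(x_l-b_l)$ along each row. Then $0\le y_i\le\lambda$, with $y_i=\lambda$ wherever $x_{i+1}>x_i$. Also $y_{-1}=y_{n-1}=0$ and $x_i-b_i+y_{i-1}-y_i=0$. These are the optimality conditions.

Thus $\|\nabla x\|_0=n^2-O(n^{3/2})$. A staircase approximation of $b$ with steps of width $\lceil n^{2/3}\rceil$ has objective $O(n^{4/3})$. □

The lifted relaxation reduces this loss to $1+\varepsilon$.

**Corollary 4.1.** *Let $M\ge1$ be an integer and $0<\varepsilon\le1$. There is a polyhedron of size $(nM/\varepsilon)^{O(1/\varepsilon)}$ with the following property. For every $\lambda>0$ and $b\in\{0,1/M,\dots,1\}^\Omega$, Algorithm 3.1 on this polyhedron yields a feasible point of (1.2) whose expected objective is at most $1+\varepsilon$ times the minimum over real images.*

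*Proof.* Put $K=M\lceil8n/\varepsilon\rceil$ and identify the label $a$ with the intensity $a/K$. Let $x$ be any real image. Clipping to $[0,1]$ does not increase its objective and ensures feasibility, so assume that $x\in[0,1]^\Omega$.

If $\|x-b\|<1/(2M)$, then $b_u\ne b_v$ implies $x_u\ne x_v$. Hence the quantized image $b$ is at least as good as $x$. Otherwise, round $x$ to the nearest multiples of $1/K$. This creates no jumps and moves $x$ by at most $n/(2K)\le(\varepsilon/8)\|x-b\|$. Quantization therefore loses at most a factor $(1+\varepsilon/8)^2$.

Apply Theorem 3.1 with $q=\kappa=1$ and $r=\lceil8C_1/\varepsilon\rceil$, and use $(1+\varepsilon/8)^3\le1+\varepsilon$. The polyhedron depends on neither $\lambda$ nor $b$. □

### 4.2. An image registration problem

For Example 1.2 with arbitrary nonnegative matching costs, there is a threshold at total variation.

**Corollary 4.2.** *Let $q=2$, $K=n$ and $\varphi(t)=t^p$, with $p>0$ fixed.*

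(i) *If $p\le1$, then for every $\varepsilon\in(0,1]$ there is a linear relaxation of size $n^{O(1/\varepsilon)}$ and gap at most $1+\varepsilon$.*

(ii) *If $p>1$, then a linear relaxation of polynomial size has gap $O(n^{p-1})$. For fixed $\alpha\in(0,p-1)$ and large $n$, every linear relaxation with gap at most $n^{p-1-\alpha}$ has size at least $2^{n^c}$, where $c=c(p,\alpha)>0$.*

(iii) *If $p=2$, it is NP-hard to approximate $E_f^*$ within $n^{1-\alpha}$, for every fixed $\alpha\in(0,1)$.*

*Proof.* Parts (i) and (ii) follow from Remark 2.3 and Theorems 3.1 and 3.2.

For (iii), take a 3SAT formula with at most $m$ variables and $m$ clauses, each on three distinct variables. Put $n=m^{\lceil C_0/\alpha\rceil+1}$, so that $\kappa=n$. The data term of Lemma 3.3 is integer valued and can be constructed in polynomial time. If the formula is unsatisfiable, then $E_f^*\ge\gamma$. If it is satisfiable, then
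$$E_f^*\le\gamma m^{C_0}/n<\gamma/n^{1-\alpha}.$$
An approximation within $n^{1-\alpha}$ distinguishes the two cases. □
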